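# Rank Aggregation at Low Rank: A Constant-Factor Approximation for Minimum Feedback Arc Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons form a skew-symmetric matrix, which is often modelled as having low rank. We show that low rank helps with the classical goal of rank aggregation: finding the ranking that contradicts the data least. This is the minimum feedback arc set problem, whose best known approximation ratio on $n$ items is $O(\log n\log\log n)$. We give a deterministic polynomial-time algorithm with ratio $O(r^2)$ at rank $r$, independent of $n$. It needs no assumption of incoherence, transitivity or bounded entries. On arbitrary data $\hat Y$ its cost is $O(r^2)\,\mathrm{OPT}+O(r)\|\hat Y-Y\|_1$, simultaneously for every $r$ and every matrix $Y$ of rank $r$.

Rank two can be solved exactly by sorting. Already at rank four, we prove that approximation within $1.02$ is NP-hard, so the constant factor cannot be improved to an approximation scheme unless P = NP. For maximizing net agreement with the data, we improve the known ratio $O(\log n)$ to $O(\log r)$.

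**Keywords:** rank aggregation, skew-symmetric, low rank, feedback arc set

## 1. Introduction

A collection of pairwise comparisons rarely agrees with any single ranking. A classical response, associated with Kemeny [16], is to choose the ranking that overrules the least evidence. Record the comparisons in a skew-symmetric matrix $\hat Y$, where $\hat Y_{ij}>0$ is the margin by which item $i$ beats item $j$. Placing $j$ above $i$ then costs $\hat Y_{ij}$. Minimizing the total cost is the weighted minimum feedback arc set problem.

Gleich and Lim [13] set this objective aside because it is NP-hard. They observed that scores $s$ produce the rank-two matrix $Y_{ij}=s_i-s_j$. They proposed to complete the data to a low-rank skew-symmetric matrix and sort its row sums. Later models use higher rank to describe cycles and several kinds of skill [3, 6, 20].

This leaves a basic question. Once the comparison matrix has low rank, can we find a ranking that is nearly optimal for the original objective?

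Row sums do not achieve this, even at rank two. Take $Y_{12}=Y_{13}=1$ and $Y_{23}=4$. The ranking $1\succ2\succ3$ costs nothing, but the row sums $2,3,-5$ put item 2 first.

We answer the question by proving that one polynomial-time algorithm returns a ranking $\pi$ with

$$
\operatorname{cost}(\pi)\;\le\;10^4r^2\,\mathrm{OPT}\;+\;100\,r\,\|\hat Y-Y\|_1 \tag{1}
$$

for every $r\ge1$ and every $Y$ of rank at most $r$. The algorithm is given neither $Y$ nor $r$. We have not optimized the constants.

The method begins with the standard linear programming relaxation and keeps the comparisons about which it is nearly certain. Any cycle among these is long, and it contains many short pieces that are far from one another. If more than $r$ of the pieces were heavy, they would give a diagonally dominant matrix of order greater than $r$. So many pieces are light. A second use of diagonal dominance shows that all the light pieces, on all cycles together, can be cut cheaply.

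**Our contributions**

- We prove (1), in a more general form that requires low rank only up to the signs of the entries (Theorem 5).
- We show that exact solvability ends at rank two. At rank four the problem is strongly NP-hard, and it is NP-hard to approximate within $1.02$ (Theorem 7).
- We prove an $O(\log r)$ approximation for net agreement (Theorem 8).
- We derive guarantees for completed matrices, incomplete ballots and unknown link functions.

**Notation.** Items are $1,\dots,n$, and $i\succ j$ means that $i$ is ranked above $j$. Inputs are rational. Table 1 lists the recurring symbols.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $w_{ij}$ | penalty for ranking $j$ above $i$ |
| $T_{ij}$ | total evidence $w_{ij}+w_{ji}$ on a pair |
| $\mathrm{OPT}$, $\mathrm{LP}$ | least cost of a ranking, and its relaxation |
| $B$ | a matrix of rank at most $r$, used only in the analysis |
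| $\lVert Y\rVert_1$ | sum of the absolute values of the entries |
| $\lVert Y\rVert_{\infty\to1}$ | maximum of $a^TYb$ over sign vectors $a,b$ |

Section 2 describes the inputs. Section 3 gives the algorithm and its analysis, and Section 4 discusses earlier work. Section 5 treats rank two, rank four and net agreement. Section 6 gives applications. The steps of the method are

$$
\text{weights}\;\Longrightarrow\;\text{fractional ranking}\;\Longrightarrow\;\text{acyclic digraph}\;\Longrightarrow\;\text{ranking}.
$$

## 2. Pairwise Disagreement

An instance consists of weights $w_{ij}\ge0$ for $i\ne j$. The cost of a ranking is

$$
\operatorname{cost}(\pi)=\sum_{(i,j):\,j\succ i}w_{ij}.
$$

Three kinds of data fit this description.

1. **Comparison matrices.** For skew-symmetric $\hat Y$, set $w_{ij}=\max(\hat Y_{ij},0)$. Then $T_{ij}=|\hat Y_{ij}|$.
2. **Ballots.** Each voter strictly ranks some of the items, and $w_{ij}$ counts the voters who put $i$ above $j$. The cost is the total Kendall distance to the ballots.
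3. **Digraphs.** Let $w$ be the adjacency matrix. The cost counts backward arcs.

We measure the fit of a real $n\times n$ matrix $B$ through the magnitudes of its entries. Fix $K\ge1$, let $e_{ij}$ be the distance from $|B_{ij}|$ to the interval $[T_{ij},KT_{ij}]$, and put

$$
\eta=\sum_{i\ne j}e_{ij}.
$$

Thus, for $i\ne j$,

$$
T_{ij}\le|B_{ij}|+e_{ij},\qquad |B_{ij}|\le KT_{ij}+e_{ij}. \tag{2}
$$

The matrix $B$ needs no symmetry, and its diagonal is unrestricted. For a comparison matrix, taking $B=Y$ and $K=1$ gives $\eta\le\|\hat Y-Y\|_1$.

## 3. Rank Aggregation with Low-Rank Weights

Consider the linear program

$$
\begin{array}{ll}
\text{minimize}&\sum_{i\ne j}w_{ij}x_{ij}\\
\text{subject to}&x_{ij}+x_{ji}=1\quad(i\ne j),\\
&x_{il}\le x_{ij}+x_{jl},\quad x_{ij}\ge0,\quad x_{ii}=0.
\end{array} \tag{3}
$$

Every ranking gives a feasible point, with $x_{ij}=1$ if $j\succ i$ and $x_{ij}=0$ otherwise. Hence $\mathrm{LP}\le\mathrm{OPT}$.

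Fix an optimal $x$ and an integer $r\ge1$. Set

$$
k=4r,\qquad \delta=\frac1{12k}.
$$

Let $D$ be the digraph with an arc $i\to j$ whenever $i\ne j$ and $x_{ij}<\delta$, including when $w_{ij}=0$. It has no pair of opposite arcs. The weight outside $D$ satisfies

$$
\gamma:=\sum_{i\ne j,\ (i,j)\notin D}w_{ij}\le48r\,\mathrm{LP}. \tag{4}
$$

We can afford to give up this weight. The remaining task is to break the cycles of $D$.

Write $d(i,j)$ for the least number of arcs on a directed path from $i$ to $j$ in $D$. Here $d(i,i)=0$, and $d(i,j)=\infty$ if there is no path. A **wedge** is a triple $(t,u,v)$ with $t\to u\to v$. Wedges $(t_a,u_a,v_a)$, $1\le a\le k$, are **separated** if

$$
d(t_a,v_b)>6\qquad\text{for all }a\ne b. \tag{5}
$$

### 3.1 Algorithm

We first show how to find separated wedges in any subgraph that still has a cycle.

**Lemma 1.** *Every subgraph $D'$ of $D$ with a directed cycle contains $k$ vertex-disjoint separated wedges. They can be found in polynomial time. Distances in (5) are measured in $D$.*

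*Proof.* If $j\to i$ lies on a cycle of $D'$, then $D'$ has a path from $i$ to $j$, and $x_{ij}>1-\delta\ge1/2$. By breadth-first search from every vertex, find a path $c_0,\dots,c_m$ in $D'$ with the fewest arcs subject to $x_{c_0c_m}\ge1/2$. This path is simple. Every proper subpath, say from $c_i$ to $c_j$, has $x_{c_ic_j}<1/2$.

Put $\phi(l)=x_{c_0c_l}$. Then

$$
\phi(0)=0,\qquad \phi(l+1)<\phi(l)+\delta,\qquad \phi(m)\ge6k\delta.
$$

For $1\le a\le k$, let $l_a$ be the first index with $\phi(l_a)\ge6a\delta$. We have $\phi(l_a)<(6a+1)\delta$, so $l_{a+1}\ge l_a+6$. Also $l_1\ge7$. Therefore the wedges

$$
(t_a,u_a,v_a)=(c_{l_a-2},c_{l_a-1},c_{l_a})
$$

are vertex-disjoint.

Let $a<b$. The triangle inequality gives

$$
x_{t_av_b}\ge\phi(l_b)-\phi(l_a-2)>6\delta.
$$

Minimality gives $x_{v_at_b}<1/2$, and so $x_{t_bv_a}>1/2\ge6\delta$. Since $d(i,j)\le6$ implies $x_{ij}\le6\delta$, the wedges are separated. ∎

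> **Algorithm 1: Wedge rounding**
>
> Solve (3). Perform the following steps for each $r=1,\dots,n$, and return the cheapest ranking found.
>
> 1. Form $D$. Give each arc the residual weight $\rho_{ij}=w_{ij}$.
> 2. While the arcs with positive residual weight contain a cycle, apply Lemma 1 to them. Find the least residual weight on the $2k$ arcs of the resulting wedges, and subtract it from all $2k$ arcs.
> 3. Sort the items topologically, so that $i\succ j$ whenever $\rho_{ij}>0$.

Each pass through step 2 makes a residual weight zero, so there are at most $n^2$ passes for each $r$. Residual weights are obtained by subtraction alone and stay between $0$ and their initial values. The running time is therefore polynomial. The digraph $D$ stays fixed during these passes.

### 3.2 Diagonal dominance

Low rank enters only through the following elementary facts.

**Lemma 2.** *Let $G$ be a square matrix of rank at most $r$.*

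*(a) At most $r$ rows satisfy $|G_{aa}|>\sum_{b\ne a}|G_{ab}|$.*

*(b) If every diagonal entry is $1$, then for all nonnegative weights $m_a$,*

$$
\sum_{a,b}m_am_b\min(1,|G_{ab}|)\ \ge\ \frac1{4r}\Big(\sum_am_a\Big)^2.
$$

*Proof.* The rows in (a) index a strictly diagonally dominant principal submatrix, which is nonsingular.

For (b), normalize the weights to sum to one and call the left side $\beta$. Draw $2r$ indices independently according to the weights. The corresponding $2r\times2r$ matrix, with repetitions allowed, has unit diagonal and rank at most $r$. By (a), at least $r$ of its rows have off-diagonal absolute sum at least one. This remains true when each absolute value is truncated at one. Taking expectations gives $2r(2r-1)\beta\ge r$. ∎

Now fix $B$ of rank at most $r$, with $K$ and $\eta$ as in Section 2. Call $z$ a **non-neighbor** of $i$ if $z\ne i$ and $D$ has no arc between them in either direction. For an arbitrary $\zeta>0$, give item $i$ the **budget**

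$$
\nu_i=\zeta+\sum_{z\text{ a non-neighbor of }i}|B_{iz}|.
$$

For a pair of non-neighbors, both weights are counted in $\gamma$. So (2) gives

$$
\sum_i\nu_i\le n\zeta+2K\gamma+\eta. \tag{6}
$$

The **lens** of a wedge $(t,u,v)$ is

$$
Z=\{z: d(t,z)\le3\text{ and }d(z,v)\le3\}.
$$

The wedge is **thin** if

$$
\sum_{z\in Z}|B_{tz}|\le\nu_t
\qquad\text{and}\qquad
\sum_{z\in Z}|B_{vz}|\le\nu_v. \tag{7}
$$

**Lemma 3.** *Among any separated wedges, at most $2r$ are not thin.*

*Proof.* Let $Z_a$ be the lens of wedge $a$. The lenses are disjoint, because a point of $Z_a\cap Z_b$ would give $d(t_a,v_b)\le6$.

Next let $a\ne b$, $y\in\{t_a,v_a\}$ and $z\in Z_b$. If $d(y,z)\le1$, then $d(t_a,v_b)\le2+1+3$. If $d(z,y)\le1$, then $d(t_b,v_a)\le3+1+2$. Both contradict (5), so $z$ is a non-neighbor of $y$.

Define

$$
G_{ab}=\sum_{z\in Z_b}B_{v_az}\operatorname{sign}(B_{v_bz}).
$$

This matrix is obtained from $B$ by selecting rows and multiplying on the right, so it has rank at most $r$. By the two observations above,

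$$
G_{aa}=\sum_{z\in Z_a}|B_{v_az}|,\qquad \sum_{b\ne a}|G_{ab}|\le\nu_{v_a}.
$$

Lemma 2(a) shows that at most $r$ wedges violate the second inequality of (7). The same argument with $t_a$ in place of $v_a$ handles the first. ∎

Lemma 3 concerns one family at a time. Many families may use the same non-neighbors, so adding their budgets would overcount. The next lemma handles all thin wedges together.

**Lemma 4.** *There is a set $H$ of arcs that contains an arc of every thin wedge and has total weight*

$$
w(H)\le24r\sum_i\nu_i+\eta.
$$

*Proof.* For each thin wedge $(t,u,v)$, put $(u,v)$ in a set $H_1$ if

$$
\frac{|B_{tu}|}{\nu_t}\ge\frac{|B_{vu}|}{\nu_v}. \tag{8}
$$

Otherwise put $(t,u)$ in a set $H_2$. Let $H=H_1\cup H_2$. We claim that, for every $v$,

$$
\sum_{u:\,(u,v)\in H_1}|B_{vu}|\le12r\,\nu_v. \tag{9}
$$

Fix $v$. Let $U$ consist of those $u$ with $(u,v)\in H_1$ and $B_{vu}\ne0$. We may assume that $U$ is nonempty. Put

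$$
m_u=|B_{vu}|/\nu_v,\qquad M=\sum_{u\in U}m_u.
$$

For each $u\in U$, choose a thin wedge $(t_u,u,v)$ satisfying (8), and let $Z_u$ be its lens. Define a matrix on $U\times U$ by

$$
G_{uu'}=\frac{m_u}{B_{t_uu}}\cdot B_{t_uu'}\cdot\frac1{m_{u'}}.
$$

The denominators are nonzero by (8). The matrix has unit diagonal and rank at most $r$. Inequality (8) also gives

$$
m_{u'}|G_{uu'}|\le |B_{t_uu'}|/\nu_{t_u}. \tag{10}
$$

Every ordered pair $(u,u')$ falls into at least one of three cases.

- *$u'=t_u$ or $t_u\to u'$.* Since $u'\to v$, we have $u'\in Z_u$.
- *$u'\to t_u$.* Then $t_{u'}\to u'\to t_u\to u\to v$, so $u\in Z_{u'}$.
- *$u'$ is a non-neighbor of $t_u$.*

We bound the contribution of each case to $\sum m_um_{u'}\min(1,|G_{uu'}|)$. Thinness gives $\sum_{u'\in U\cap Z_u}m_{u'}\le1$ for each $u$. So the first case contributes at most $M$. With the roles of $u$ and $u'$ exchanged, so does the second. In the third case, (10) and the definition of $\nu_{t_u}$ give $\sum_{u'}m_{u'}|G_{uu'}|\le1$ for each $u$. This case also contributes at most $M$.

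Lemma 2(b) now yields $M^2/(4r)\le3M$, which proves (9).

Reversing all arcs of $D$ exchanges the two ends of each wedge and preserves budgets, lenses and thinness. The same argument therefore gives, for every $t$,

$$
\sum_{u:\,(t,u)\in H_2}|B_{tu}|\le12r\,\nu_t.
$$

Finally, (2) gives $w_{uv}\le|B_{vu}|+e_{vu}$ on $H_1$ and $w_{tu}\le|B_{tu}|+e_{tu}$ on $H_2$. The first error terms are indexed by reversed arcs and the second by arcs, so none occurs twice. Summing proves the lemma. ∎

### 3.3 The guarantee

Algorithm 1 cannot see $H$. Nevertheless, a fixed fraction of everything it subtracts comes from $H$.

**Theorem 5.** *Algorithm 1 runs in polynomial time. For every $r\ge1$, every real $n\times n$ matrix $B$ of rank at most $r$, and every $K\ge1$, its output satisfies*

$$
\operatorname{cost}(\pi)\le10^4Kr^2\,\mathrm{LP}+100r\,\eta.
$$

*In particular, (1) holds.*

*Proof.* We may assume $r\le n$. Consider the run with parameter $r$. Let $\Sigma$ be the sum, over all passes through step 2, of the amount subtracted from each selected arc.

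By Lemma 3, each pass selects at least $k-2r=2r$ thin wedges. They are vertex-disjoint, so the pass subtracts from at least $2r$ arcs of $H$. Residual weights stay nonnegative, and hence

$$
2r\Sigma\le w(H).
$$

The total amount subtracted from all arcs is $2k\Sigma=8r\Sigma\le4w(H)$.

If the output ranks $j$ above $i$, then either $(i,j)\notin D$ or all of $w_{ij}$ has been subtracted. Thus the cost is at most $\gamma+4w(H)$. Apply Lemma 4 and (6), and let $\zeta\to0$:

$$
\operatorname{cost}(\pi)\le\gamma+96r(2K\gamma+\eta)+4\eta\le193Kr\gamma+100r\eta.
$$

Now use (4) and $193\cdot48<10^4$. ∎

The theorem also bounds the integrality gap of (3) by $10^4r^2$ on every comparison matrix of rank $r$.

## 4. Other Approaches

For general weights, Seymour [22] and Even, Naor, Schieber and Sudan [9] give the ratio $O(\log n\log\log n)$. Hardness of Unique Games rules out every constant ratio [14]. Exact Kemeny aggregation is NP-hard even for three complete rankings [18].

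Constant ratios are known for several special patterns of evidence. Ailon, Charikar and Newman [1] treat tournaments and, more generally, weights with $T_{ij}=1$. Kenyon-Mathieu and Schudy [17] give an approximation scheme in that setting, and van Zuylen [23] gives ratio four for bipartite tournaments. These are instances of Theorem 5 with $r=1$ and $r=2$, and the specialized ratios are much better than ours. A low-rank comparison matrix, however, can have many zeros and entries on arbitrarily many scales.

Matrix decompositions give additive approximations for dense ordering problems [11]. An error proportional to the total weight gives no relative guarantee when the data are nearly transitive.

The closest combinatorial result is due to Chudnovsky, Seymour and Sullivan [7]. They show that a digraph without directed cycles of length at most three has a feedback arc set no larger than its number of nonadjacent pairs. Fox, Keevash and Sudakov [10] sharpen this for larger girth. Our budgets follow their idea of charging to nonadjacent pairs, with a low-rank matrix replacing the complete graph. The subtraction in Algorithm 1 is the local-ratio method of Bar-Yehuda and Even [4]. Bounding rank through diagonal dominance is a standard device; see Alon [2].

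Among work on low-rank ranking, Gleich and Lim [13] prove a recovery theorem for score differences. Rajkumar and Agarwal [20] obtain ranking guarantees for stochastically transitive preferences that have low rank after a link function. Rajkumar, Veerathu and Mir [21] study low-rank sign patterns and solve the unweighted feedback arc set problem at rank two. We know of no earlier approximation ratio independent of $n$ for weighted comparisons of arbitrary fixed rank.

## 5. Approximability

We now ask how far Theorem 5 can be improved. Throughout this section $Y$ is skew-symmetric. Its **net agreement** with a ranking is

$$
\operatorname{agr}(\pi)=\sum_{i\succ j}Y_{ij}=\tfrac12\|Y\|_1-2\operatorname{cost}(\pi).
$$

The two objectives have the same optimal rankings, but their approximation ratios differ.

### 5.1 Rank two

A rank-two matrix has the form $Y_{ij}=\det(p_i,p_j)$ with $p_i\in\mathbb R^2$. The following restates a classical fact: among closed polygons with given edge vectors, the convex one has the largest signed area.

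**Proposition 6.** *At rank two, an optimal ranking lists the $p_i$ counterclockwise, starting from the direction of $p_0=-\sum_{i\ge1}p_i$. If $p_0=0$, any starting direction works. Zero vectors may go anywhere.*

*Proof.* For an ordering of $p_0,\dots,p_n$, sum $\det(p_i,p_j)$ over pairs with $i$ before $j$. The vectors sum to zero, so this value is invariant under cyclic rotation. It equals the net agreement when $p_0$ is first.

Suppose first that no two vectors are parallel. Take an optimal cyclic order and rotate any $p_j$ to the front. Moving $p_j$ past the next few vectors, whose sum is $q$, changes the value by $-2\det(p_j,q)$. Thus every vertex of the associated polygon lies weakly to the left of every edge. Each edge therefore runs counterclockwise along a side of the convex hull. No side carries two edges, so the polygon goes around once and the vectors are in angular order.

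The general case follows by perturbation and passage to the limit. Zero vectors and the order among vectors with the same direction do not affect the value. ∎

### 5.2 Rank four

Skew-symmetric matrices have even rank, so four is the next case.

**Theorem 7.** *For skew-symmetric matrices of rank at most four:*

*(a) finding a ranking of cost at most $1.02\,\mathrm{OPT}$ is NP-hard;*

*(b) computing $\mathrm{OPT}$ is NP-hard even for integer entries bounded by a polynomial in $n$.*

*Proof.* Both reductions use the same construction. Let $\omega$ be a nondegenerate skew form on $\mathbb R^4$. There are *frame* items $f$, described by vectors $b_f$, and *connector* items $c$, described by linear functionals $\varphi_c$. Choose $q_c$ with $\omega(\cdot,q_c)=\varphi_c$. For a large integer $\Lambda$, pairing the vectors $\Lambda b_f$ and $q_c/\Lambda$ under $\omega$ gives a matrix of rank at most four with

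$$
Y_{ff'}=\Lambda^2\omega(b_f,b_{f'}),\qquad
Y_{fc}=\varphi_c(b_f),\qquad
Y_{cc'}=\Lambda^{-2}\omega(q_c,q_{c'}).
$$

We always take $\Lambda$ large enough that $\sum_{c,c'}|Y_{cc'}|\le1/8$.

*(a)* Take a MAX-2SAT instance with $N$ variables and $m$ clauses, each on two distinct variables. Regard truth values as signs. Put $L=100m$ and

$$
\omega(a,b)=a_1b_4-a_4b_1+a_2b_3-a_3b_2.
$$

Variable $t$ has a block of two frame items,

$$
b_{t,\sigma}=(L^{-2t},\ \sigma L^{-t},\ \sigma L^t,\ L^{2t}),\qquad\sigma=\pm1.
$$

With $z=L^{t-s}$,

$$
\omega(b_{s,\sigma},b_{t,\sigma'})=(z-z^{-1})(z+z^{-1}+\sigma\sigma').
$$

This is zero for $s=t$ and exceeds one for $s<t$. Take $\Lambda^2>3m$. A ranking of cost less than $3m$ must then list the blocks in increasing order. The order within each block is free. Assign $t$ the value $\sigma$ when $(t,\sigma)\succ(t,-\sigma)$.

For the clause "$i$ has value $\alpha$ or $j$ has value $\beta$", where $i<j$, introduce a connector $c$ with

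$$
Y_{(t,\sigma),c}=
\big[L^{2(i-t)}+2\alpha\sigma L^{i-t}\big]+
\big[2\beta\sigma L^{t-j}-L^{2(t-j)}\big].
$$

This is a linear functional of $b_{t,\sigma}$. All numbers, including $\Lambda$, have polynomial bit length.

To simplify the accounting, drop the first bracket when $t>i$, the second when $t<j$, and all entries between connectors. The cost of any ranking changes by at most $12m/(L-1)+1/8\le1/4$. The remaining entries for $c$ are as follows.

| Frame item | $t<i$ | $(i,\alpha)$ | $(i,-\alpha)$ | $i<t<j$ | $(j,\beta)$ | $(j,-\beta)$ | $t>j$ |
|---|---|---|---|---|---|---|---|
| $Y_{fc}$ | $\ge3$ | $3$ | $-1$ | $0$ | $1$ | $-3$ | $\le-3$ |

Since $(i,-\alpha)\succ(j,\beta)$, the connector violates at least one of its two unit preferences. Placing it between blocks $i$ and $j$ costs two. It can cost less than two exactly when

$$
(i,\alpha)\succ c\succ(i,-\alpha)
\qquad\text{or}\qquad
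(j,\beta)\succ c\succ(j,-\beta),
$$

and then it costs one. Its least cost is therefore one if the clause is satisfied and two otherwise.

Let $s^*\ge3m/4$ be the largest number of clauses that can be satisfied. Then $\mathrm{OPT}\le2m-s^*+1/4$. A $1.02$-approximate ranking costs less than $3m$, so it yields an assignment. The number of clauses this assignment satisfies is at least

$$
s^*-0.02(2m-s^*)-1\ \ge\ \tfrac{29}{30}s^*-1.
$$

Håstad [15] proved that approximating MAX-2SAT, with exactly two literals per clause, within any factor below $22/21$ is NP-hard. Since $30/29<22/21$, part (a) follows.

*(b)* We reduce from vertex cover on a graph with vertices $1,\dots,N$. Put $b(\tau)=(1,\tau,\tau^2,\tau^3)$, and let block $t$ consist of $b(6t-1)$ and $b(6t+1)$. Define $\omega$ by

$$
\omega(b(\tau),b(\tau'))=(\tau'-\tau)^3-\Big(4+\frac1{2\Lambda^2}\Big)(\tau'-\tau).
$$

Its coefficients are bounded and its Pfaffian is $-3$, so its inverse is bounded uniformly in $\Lambda$. Entries between blocks are at least $\Lambda^2$ in favor of the earlier block. Within a block, increasing order costs one and decreasing order is free. Call a vertex *chosen* if its block is in increasing order.

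For each edge $\{i,j\}$ with $i<j$, introduce a connector whose entry against $b(\tau)$ is

$$
\varphi(\tau)=-(\tau-6i)(\tau-3i-3j)(\tau-6j).
$$

These entries are nonzero integers. A polynomially large $\Lambda$ makes the entries between connectors sum to at most $1/8$ in absolute value, and forces an optimal ranking to list the blocks in order.

If $A$ is the set of frame items above a connector, its cost against the frame is a constant minus $S(A)=\sum_{\tau\in A}\varphi(\tau)$. The cubic has signs $+,-,+,-$. It is antisymmetric about $3i+3j$, and the frame positions between $6i$ and $6j$ are symmetric about that point. So among initial segments in increasing order of $\tau$, the maximum $S^*$ is attained exactly at $\{\tau<6i\}$ and $\{\tau<6j\}$.

The only other possible sets $A$ consist of all blocks before some $t$, together with $6t+1$. Each has $S(A)<S^*$:

- If $\varphi(6t-1)>0$, adding $6t-1$ gives an initial segment with a larger sum.
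- If $\varphi(6t+1)<0$, removing $6t+1$ does the same.
- Otherwise $6t=3i+3j$. With $h=3(j-i)\ge6$, we have $S(A)\le S^*-5(h^2-25)+(h^2-1)<S^*$.

Thus the connector can attain $S^*$ exactly when $i$ or $j$ is chosen. Otherwise it pays at least one more. Choosing an endpoint of an uncovered edge costs only one, so $\mathrm{OPT}$ is within $1/8$ of a known constant plus the minimum size of a vertex cover. Multiplying $Y$ by $6\Lambda^4$ makes all entries polynomially bounded integers. ∎

### 5.3 Net agreement

Charikar, Makarychev and Makarychev [5] give a polynomial-time algorithm that finds a ranking with

$$
\operatorname{agr}(\pi)\ge c\,\|Y\|_{\infty\to1}
$$

for an absolute $c>0$. They show that this is an $O(\log n)$ approximation. In that ratio, the number of items can be replaced by the rank.

We use the factorization form of Grothendieck's inequality [19]. For every real matrix $Y$ there are probability vectors $\lambda,\lambda'$ such that, for all $a,b$,

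$$
|a^TYb|\le K_G\|Y\|_{\infty\to1}
\Big(\sum_i\lambda_ia_i^2\Big)^{1/2}\Big(\sum_i\lambda_i'b_i^2\Big)^{1/2},
$$

where $K_G$ is an absolute constant.

**Theorem 8.** *On skew-symmetric matrices of rank $r\ge2$, the algorithm of [5] approximates the maximum net agreement within $O(\log r)$.*

*Proof.* Put $\mu_i=(\lambda_i+\lambda_i'+1/n)/3$ and $\Delta=\operatorname{diag}(\sqrt{\mu_i})$. The matrix $C=\Delta^{-1}Y\Delta^{-1}$ has rank $r$ and spectral norm at most $3K_G\|Y\|_{\infty\to1}$.

Given a ranking, let $S$ be the skew-symmetric matrix with $S_{ij}=1$ for $i\succ j$. Divide $[0,1]$ into intervals of lengths $\mu_i$, in ranked order. Then $\Delta S\Delta$ is the compression, to the normalized indicators of these intervals, of the operator

$$
f\longmapsto\int_s^1f-\int_0^sf
$$

on $L^2[0,1]$. The functions $e^{\mathrm i\pi ms}$, for odd integers $m$, form an orthonormal eigenbasis with eigenvalues of modulus $2/(\pi|m|)$. Compression cannot increase singular values. Von Neumann's trace inequality now gives

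$$
2\operatorname{agr}(\pi)=\langle C,\Delta S\Delta\rangle
\le3K_G\|Y\|_{\infty\to1}\cdot\frac4\pi\sum_{j=1}^{r/2}\frac1{2j-1}.
$$

The sum is $O(\log r)$. ∎

## 6. Results for Particular Data

Theorem 5 applies directly to three common forms of ranking data.

### 6.1 Completed matrices

Suppose the true comparison matrix $Y$ has rank at most $r$, and a completion procedure returns a skew-symmetric estimate $X$ of any rank.

**Corollary 9.** *Algorithm 1, applied to $X$, returns a ranking whose cost on $Y$ is at most $10^4r^2(\mathrm{OPT}(Y)+\|X-Y\|_1)$.*

*Proof.* The costs of any ranking on $X$ and on $Y$ differ by at most $\|X-Y\|_1/2$. Use this on both sides of (1). ∎

For a matrix of standard incoherence $\mu$, nuclear norm minimization recovers $Y$ exactly, with probability at least $1-n^{-3}$, from $O(\mu nr\log n)$ uniformly sampled entries [24]. Completion followed by Algorithm 1 then gives an $O(r^2)$-approximate ranking of the full matrix. This extends the two-stage approach of [13] to intransitive comparisons, with a guarantee for the feedback arc set objective.

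### 6.2 Incomplete ballots

Aggregating rankings of subsets arises, for example, in combining search results [8]. It contains the general feedback arc set problem, because a ballot may rank just two items. Let $P$ be the voter-by-item matrix whose entry is one if the voter ranks the item and zero otherwise.

**Corollary 10.** *If $P$ has rank $r$, Algorithm 1 approximates the minimum total Kendall distance within $10^4r^2$.*

*Proof.* For $i\ne j$, we have $T_{ij}=(P^TP)_{ij}$. Take $B=P^TP$ and $K=1$. ∎

Here the assumption concerns only which items each voter saw. The number of voters and their preferences are arbitrary.

### 6.3 Unknown link functions

Suppose $\hat Y_{ij}=\psi(Y_{ij})$, where $Y$ is skew-symmetric of rank $r$ and $\psi$ is odd. The matrix $\hat Y$ may have full rank.

**Corollary 11.** *If $a|y|\le|\psi(y)|\le b|y|$ on the entries of $Y$, with $a>0$, then Algorithm 1 has ratio $10^4(b/a)r^2$ on $\hat Y$.*

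*Proof.* Take $B=bY$ and $K=b/a$, so that $\eta=0$. ∎

For example, if the log-odds have rank $r$ and magnitude at most $L$, the winning margins correspond to $\psi(y)=\tanh(y/2)$. We may then take $b/a\le1+L/2$. The algorithm does not need to know $\psi$.

## 7. Conclusion

Low rank was introduced into ranking as a way to fill in missing comparisons. It also controls the difficulty of choosing a ranking. Rank two is solved by sorting. At every larger fixed rank, minimum disagreement has a constant-factor approximation and, unless P = NP, no approximation scheme. The guarantee is stable under entrywise error, and the algorithm never computes a low-rank fit.

We have not determined the best dependence on $r$. The natural target is $O(\log r\log\log r)$, which would contain the general bound of [9, 22]. It would also be useful to avoid solving (3), for instance by using the iterative methods available for fractional packing [12].
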